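# A Quadratic Rank Barrier for Operator-Norm Estimation Under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration by Lepski-type tests needs an error bound in the norm dual to the penalty. For the nuclear norm, this is the operator norm. We determine, up to a logarithmic factor, how many measurements such a bound requires. Consider any normalized design with $d\le n\le d^2/4$ measurements and Gaussian noise of known variance $\sigma^2$. We show that no estimator recovers all $d\times d$ positive semidefinite matrices of rank $r$ with operator-norm error of smaller order than $\sigma\sqrt{d/n}+\sigma rd/(n\log^4 d)$. On Gaussian designs, the matrix Lasso attains this rate up to the logarithm, and for $r\le\sqrt d$ we remove the logarithm. The optimal operator-norm rate thus takes about $\min\{r^2d,d^2\}$ measurements, although the optimal Frobenius rate takes only $rd$. We obtain the corresponding thresholds for all Schatten norms in between, and a barrier to root-$n$ inference.

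## 1. Introduction

A $d\times d$ matrix of rank $r$ can be recovered from order $rd$ linear measurements. Under a restricted isometry condition, nuclear-norm regularization then attains the minimax Frobenius error $\sigma\sqrt{rd/n}$, and one design serves all matrices of rank $r$ (Recht et al., 2010; Candès and Plan, 2011; Rohde and Tsybakov, 2011). For rank selection and eigenvector estimation, however, the relevant loss is the operator norm, and one hopes for the smaller error $\sigma\sqrt{d/n}$.

This paper asks for which designs that hope is justified. The question arises from the calibration scheme of Chichignoud, Lederer, and Wainwright (2016). Their scheme tunes the Lasso whenever its sup-norm error is at most a constant multiple of the tuning parameter, and they propose an extension to the nuclear norm. The tests extend at once, but the required error bound is in doubt. For a fixed design, the optimal operator-norm rate is known under a restricted isometry constant of order $r^{-1/2}$ (Carpentier and Kim, 2018), which costs $r^2d$ Gaussian measurements. Other operator-norm results average over a random design that is drawn independently of the target (Koltchinskii et al., 2011; Xia, 2019). The classical lower bounds (Rohde and Tsybakov, 2011; Ma and Wu, 2015) contain no term that would force a quadratic dependence on $r$.

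We show that this dependence cannot be avoided by any design or any estimator. Up to a logarithmic factor, the smallest minimax error in Schatten-$q$ norm that a design can provide is
$$
\sigma\Big(r^{1/q}\sqrt{\frac dn}+\frac{rd}{n}\Big),\qquad 2\le q\le\infty,\quad rd\lesssim n\le d^2/4 .
$$
To our knowledge, the second term has not appeared in a lower bound for a known design.

Three earlier results are closest to ours. Stöger and Zhu (2024) observe that, for Gaussian designs, the Gram operator deviates from the identity by order $r\sqrt{d/n}$ in operator norm on suitably aligned matrices of rank $r$. This obstructs a method of proof, and they circumvent it for a target that is independent of the design. For sparse vectors, Juditsky and Nemirovski (2011) show that their sufficient condition for sup-norm recovery requires a number of measurements quadratic in the sparsity. Chen et al. (2026) prove a quadratic lower bound for all algorithms, for sub-Gaussian random designs and noise chosen adversarially after the design. Our bound holds for every normalized design, and the noise is independent and Gaussian.

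Section 2 states the lower bound (Theorem 1), the result behind it (Theorem 2), and the consequences for calibration. Section 3 gives the exact rate for Gaussian designs (Theorem 3). Section 4 discusses what remains open. The proofs are in the appendices.

*Notation:* The symmetric $d\times d$ matrices form the space $\mathbb S^d$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The Schatten-$q$ norm is $\|\cdot\|_q$, so that $q=1,2,\infty$ give the nuclear, Frobenius, and operator norms. The positive and negative parts of $A$ are $A_+$ and $A_-$. The Euclidean norm of vectors is $|\cdot|$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The letters $c$ and $C$ denote positive universal constants whose values may change. Throughout, $1\le r\le d$, and $d$ exceeds a universal constant.

## 2. Background and Methodology

We first fix the model, then state the lower bound, and finally compare it with what the matrix Lasso achieves.

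### 2.1 Framework

We observe
$$
Y=\mathcal X(\Theta^*)+\varepsilon,\qquad \mathcal X(\Theta):=\big(\langle X_i,\Theta\rangle\big)_{i=1}^n, \tag{Model}
$$
where $X_1,\dots,X_n\in\mathbb S^d$ are known. The target $\Theta^*$ lies in the set $\mathcal P_r$ of positive semidefinite matrices of rank at most $r$. Lower bounds over $\mathcal P_r$ also apply to general square matrices of rank at most $r$, because only the symmetric parts of the measurement matrices act on $\mathcal P_r$.

The scale of the design must be fixed. We call $\mathcal X$ *normalized* if
$$
|\mathcal X(uu^\top)|^2\le 4n\qquad\text{for all unit vectors }u. \tag{1}
$$
This is the matrix form of column normalization, and it is implied by any restricted isometry condition. Our lower bound assumes nothing else about the measurement matrices.

The matrix Lasso is
$$
\widehat\Theta_\lambda\in\arg\min_{\Theta\in\mathbb S^d}\Big\{\frac{|Y-\mathcal X(\Theta)|^2}{n}+\lambda\|\Theta\|_1\Big\}. \tag{Matrix Lasso}
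$$
Write $\mathcal X^*(\varepsilon)=\sum_i\varepsilon_iX_i$ and $\mathcal T_\lambda:=\{\|\mathcal X^*(\varepsilon)\|_\infty/n\le\lambda/4\}$. The assumption of Chichignoud et al. (2016) has the following matrix version, which makes sense for any family of estimators.

**Assumption $S_\infty(K)$.** *For all $\Theta^*\in\mathcal P_r$ and $\lambda>0$, the bound $\|\widehat\Theta_\lambda-\Theta^*\|_\infty\le K\lambda$ holds on $\mathcal T_\lambda$.*

Our benchmark is the best error that any estimator can guarantee under Gaussian noise.

**Definition 1 (Minimax error).** *Let $\varepsilon\sim N(0,\sigma^2I_n)$. Then $R_q(\mathcal X,r)$ is the infimum of all $t$ for which some estimator satisfies $\mathbb P(\|\widehat\Theta-\Theta^*\|_q\le t)\ge3/4$ for every $\Theta^*\in\mathcal P_r$.*

The estimator may depend on $\mathcal X$, $\sigma$, and $r$, and it need not be efficiently computable.

### 2.2 A Lower Bound for Every Design

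**Theorem 1 (Quadratic rank barrier).** *Let $\mathcal X$ be normalized, $d\le n\le d^2/4$, and $\varepsilon\sim N(0,\sigma^2I_n)$.*

*(i) For every $q\in[2,\infty]$,*
$$
R_q(\mathcal X,r)\ \ge\ c\,\sigma\Big(r^{1/q}\sqrt{\frac dn}+\frac{rd}{n\log^4d}\Big).
$$
*The bound given by the first term alone holds for all $n$.*

*(ii) Suppose that $r\ge C\log^2d$. For at least one third of all unit vectors $u$, under the uniform measure, there are numbers $t_0,t_1$ with*
$$
t_1-t_0\ \ge\ c\,\sigma\frac{rd}{n\log^4d}
$$
*and the following property. Over $\Theta^*\in\mathcal P_r$, the worst-case error probabilities of any test of $u^\top\Theta^*u=t_0$ against $u^\top\Theta^*u=t_1$ sum to at least $1-1/d$.*

**Remark 1 (Relevance for inference).** Part (ii) bounds from below the length of every uniformly valid confidence interval for $u^\top\Theta^*u$. Since $n\le d^2/4$, the bound exceeds the parametric scale $\sigma/\sqrt n$ by a factor of at least $cr/\log^4d$. Hence, once $r\gg\log^4d$, root-$n$ inference for such quadratic forms is impossible, even if the number of measurements is a constant fraction of $d^2$.

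Theorem 1 rests on the following result. It says that the rank needed to imitate a perturbation $D$ is governed by the Frobenius norm of $D$, whatever the rank of $D$ itself.

**Theorem 2 (Imitation at low rank).** *Let $\mathcal X$ be normalized, $\varepsilon\sim N(0,\sigma^2I_n)$, and $D\in\mathbb S^d$. There are random positive semidefinite matrices $S$ and $S'$, independent of $\varepsilon$, with ranges inside the range of $D$ and with ranks at most*
$$
C\Big(\log^2d+\frac{\sqrt n\,\|D\|_2}{\sigma}\log^4d\Big),
$$
*such that*
$$
\operatorname{TV}\big(\mathcal X(S')+\varepsilon,\ \mathcal X(S+D)+\varepsilon\big)\le 1/d .
$$

Both theorems are proved in Appendix A. To see how they are related, take a random unit vector $u$. The projection of $auu^\top$ onto the span of the $X_i$ produces the same measurements as $auu^\top$, but its Frobenius norm is only of order $a\sqrt n/d$. By Theorem 2, rank $r$ suffices to imitate this projection when $a$ is about $\sigma rd/n$.

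The matrices $S$ and $S'$ are weighted sums of Gaussian rank-one matrices. They cannot be compared with pure noise: a single component of size $\sigma\sqrt{d/n}$ can change $|Y|^2$ by $\sigma^2d$, whereas the noise in $|Y|^2$ is of order $\sigma^2\sqrt n$. We therefore put such components into both hypotheses. Their weights are moved along a path that changes the mean but preserves the next $\lceil3\log d\rceil-1$ cumulants.

Moment matching is a classical device for lower bounds (Lepski et al., 1999; Cai and Low, 2011). Pairs of random matrices that no linear sketch can distinguish are also used in lower bounds for approximating Schatten norms (Li et al., 2014; Yang, 2026). What we add is a comparison that needs only condition (1) and stays within rank $r$.

### 2.3 Conditions on the Design for Operator-Norm Guarantees

Let $\widehat\Sigma:=\mathcal X^*\mathcal X/n$. Let $\delta$ be the smallest number such that $|\langle(\widehat\Sigma-I)M,M\rangle|\le\delta\|M\|_2^2$ for all $M\in\mathbb S^d$ of rank at most $2r$. The next bound follows from standard arguments (Candès and Plan, 2011; Negahban and Wainwright, 2011). Appendix B.1 contains a proof.

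**Lemma 1 (Restricted isometry).** *If $\delta\le1/200$ and $\Theta^*\in\mathcal P_r$, then on $\mathcal T_\lambda$ the matrix Lasso satisfies, for all $q\in[2,\infty]$,*
$$
\|\widehat\Theta_\lambda-\Theta^*\|_q\le\big(6r^{1/q}+42\,\delta\sqrt r\big)\lambda .
$$

We call a design *Gaussian* if the $X_i$ are independent and $\langle X_i,M\rangle\sim N(0,\|M\|_2^2)$ for all $M\in\mathbb S^d$. If $n\ge Crd$, such a design satisfies
$$
\delta\le C'\sqrt{rd/n}\le1/200 \tag{2}
$$
with probability at least $1-Ce^{-cd}$, for a universal constant $C'$ (Candès and Plan, 2011, Theorem 2.3 and its proof). It is then normalized as well.

We can now describe the scope of calibration by operator-norm tests. Fix a finite grid $\Lambda$ and a level $\alpha$. Let $\lambda^*$ be the smallest grid point with $\mathbb P(\mathcal T_{\lambda^*})\ge1-\alpha$, assuming that one exists. The rule of Chichignoud et al. (2016) becomes
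$$
\hat\lambda:=\min\big\{\lambda\in\Lambda:\ \|\widehat\Theta_{\lambda'}-\widehat\Theta_{\lambda''}\|_\infty\le K(\lambda'+\lambda'')\ \text{ for all }\lambda',\lambda''\in\Lambda\cap[\lambda,\infty)\big\}.
$$

**Corollary 1 (Calibration).**

*(i) Let $\mathcal X$ be normalized and $d\le n\le d^2/4$. If any family of estimators satisfies Assumption $S_\infty(K)$, then $K\ge c\,(1+r\sqrt{d/n}/\log^4d)$.*

*(ii) If (2) holds, the matrix Lasso satisfies Assumption $S_\infty(K)$ with $K=6+42C'r\sqrt{d/n}$. For any noise distribution, $\|\widehat\Theta_{\hat\lambda}-\Theta^*\|_\infty\le3K\lambda^*$ with probability at least $1-\alpha$.*

For $n\le d^2/4$, a universal constant in the tests is therefore justified when $n\gtrsim r^2d$, and only when $n\gtrsim r^2d/\log^8d$. Other losses behave as follows.

**Corollary 2 (Number of measurements).** *Let $q\in[2,\infty]$. If a normalized design with $n\ge d$ satisfies $R_q(\mathcal X,r)\le A\sigma r^{1/q}\sqrt{d/n}$, then*
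$$
n\ \ge\ \min\Big\{\frac{c\,r^{2-2/q}\,d}{A^2\log^8d},\ \frac{d^2}4\Big\}.
$$
*Conversely, some normalized design with $n\le C\min\{r^{2-2/q}d,\,d^2\}$ satisfies this bound with a universal constant $A$.*

The proofs of both corollaries are in Appendix B.2.

## 3. Gaussian Designs

For Gaussian designs, a different argument removes the logarithm when $r\le\sqrt d$. This range contains the transition at $n\asymp r^2d$ whenever it occurs below $d^2$.

**Theorem 3 (Exact rate).** *Let $\mathcal X$ be a Gaussian design with $n\ge Crd$. With probability at least $1-Ce^{-cd}$ over the design, for all $q\in[2,\infty]$,*
$$
c\,\sigma\Big(r^{1/q}\sqrt{\frac dn}+\frac{\min\{r,\sqrt d\}\,d}{n}\Big)\ \le\ R_q(\mathcal X,r)\ \le\ C\sigma\Big(r^{1/q}\sqrt{\frac dn}+\frac{rd}{n}\Big).
$$
*The matrix Lasso with $\lambda=40\sigma\sqrt{d/n}$ attains the upper bound.*

The proof is in Appendix B.3. We point out three consequences.

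*Frobenius versus operator norm:* For $n\asymp rd$ and $r\le\sqrt d$, we get $R_\infty\asymp R_2\asymp\sigma\sqrt{rd/n}$. At the sample size at which recovery becomes possible, the largest eigenvalue of the error can thus be as large as the whole Frobenius error, for every estimator.

*Sharpness of Lemma 1:* Take $n\asymp rd/\delta^2$ and $r\le\sqrt d$. Then $R_\infty\ge c\sigma(1+\delta\sqrt r)\sqrt{d/n}$. No estimator can improve the factor $1+\delta\sqrt r$ on the basis of restricted isometry alone.

*Fixed versus random design:* Suppose instead that $\Theta^*$ is fixed before the design is drawn. Then the error $\sigma\sqrt{d/n}$ is attainable with $n\asymp rd$ by sample splitting (cf. Xia, 2019). A pilot estimate from half of the data has Frobenius error $O(\sigma)$. After one debiasing step on the other half, the error is an average of independent centered matrices, which Bernstein's inequality and a net control. The barrier is therefore the price of using one design for all targets, or equivalently, of guarantees that hold conditionally on the design.

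## 4. Conclusions

We have shown that operator-norm estimation from a fixed design has a quadratic cost in the rank. The cost is present under independent Gaussian noise of known variance, and no choice of design, penalty, or tuning parameter removes it. The matrix Lasso is nearly optimal in this respect, and the same threshold decides when calibration by operator-norm tests can use a universal constant.

Some gaps remain. For general designs, and for Gaussian designs with $r>\sqrt d$, our bounds differ by a factor of up to $\log^4d$. We do not know how much of this factor is necessary. Sparse sampling of individual entries violates condition (1), so matrix completion is not covered. Very rectangular matrices also require further work.

## Appendix A. Proofs of Theorems 1 and 2

In this appendix, we set $\mathcal A:=\mathcal X/\sqrt n$ and $A_i:=X_i/\sqrt n$, and we measure matrices in units of $\sigma/\sqrt n$. The observation becomes
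$$
y=\mathcal A(\Theta)+\varepsilon,\qquad\varepsilon\sim N(0,I_n),\qquad|\mathcal A(uu^\top)|\le2\ \text{ for }|u|=1 .
$$

### A.1 Three Lemmas

**Lemma 2 (Noise on a subspace).** *If $W$ has at most $k$ columns and they are orthonormal, then*
$$
\big(\mathbb E\|W^\top\mathcal A^*(\varepsilon)W\|_\infty^{4k}\big)^{1/(4k)}\le14\sqrt k .
$$
*Moreover, $\mathbb P(\|\mathcal A^*(\varepsilon)\|_\infty>10\sqrt d)\le2e^{-d/2}$.*

*Proof.* The operator norm is at most twice the maximum of $|\langle\varepsilon,\mathcal A(Wxx^\top W^\top)\rangle|$ over a $1/4$-net of unit vectors $x$. The net has at most $9^k$ points, and each variable is centered Gaussian with variance at most $4$. The $L^m$ norm of a standard Gaussian is at most $\sqrt m$, so the left-hand side is at most $2\cdot9^{1/4}\cdot2\sqrt{4k}\le14\sqrt k$. For $W=I$, a union bound gives the tail probability $2\cdot9^de^{-100d/32}\le 2e^{-d/2}$. ∎

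**Lemma 3 (A path of weights).** *Let $N\ge2$ and $\tau:=1/(4N^2)$. There are smooth functions $w_1,\dots,w_N:[-\tau,\tau]\to(0,1)$ such that*
$$
\sum_iw_i'=1,\qquad\sum_iw_i'\,w_i^{m-1}=0\quad(2\le m\le N),\qquad\sum_i\int_{-\tau}^{\tau}|w_i'|\le N .
$$

*Proof.* Let $F_0(x):=T_N(2x-1)$, where $T_N$ is the Chebyshev polynomial. Define the operator $(\mathsf BF)(x):=(F(x)-F(0))/x$ on polynomials, and set
$$
F_t:=\sum_{j=0}^N\frac{(-t)^j}{j!}\,\mathsf B^jF_0 .
$$
By Markov's inequality for polynomials, $\mathsf B$ has norm at most $2N^2$ on polynomials of degree at most $N$, for the supremum norm on $[0,1]$. Hence $|F_t-F_0|\le e^{1/2}-1<1$ on $[0,1]$ for $|t|\le\tau$. The polynomial $F_0$ takes the values $\pm1$ alternately at $N+1$ points of $[0,1]$. Therefore $F_t$, which has degree $N$, has $N$ simple roots $w_1(t)<\dots<w_N(t)$ in $(0,1)$. They are smooth in $t$.

The polynomial part of $x^{-j}F_0(x)$ is $\mathsf B^jF_0$. Thus, as $x\to\infty$,
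$$
F_t(x)=F_0(x)e^{-t/x}+O(x^{-1}),\qquad\text{so}\qquad\log\frac{F_t(x)}{F_0(x)}=-\frac tx+O(x^{-N-1}).
$$
With $p_m(t):=\sum_iw_i(t)^m$, the logarithm also equals $-\sum_{m\ge1}(p_m(t)-p_m(0))/(mx^m)$. Hence $p_1(t)=p_1(0)+t$, and $p_2,\dots,p_N$ are constant. Differentiation gives the first two claims.

For fixed $x$, the map $t\mapsto F_t(x)$ is a polynomial of degree exactly $N$. So at most $N$ pairs $(i,t)$ satisfy $w_i(t)=x$. Integrating this count over $x\in(0,1)$ gives the last claim, by the change-of-variables formula. ∎

The next lemma is the central step.

**Lemma 4 (One group of components).** *Let $L$ be a $d\times k$ matrix with $k\le d$, let $M(z):=L^\top\mathcal A^*(z)L$, and suppose that $\mathbb E\|M(\varepsilon)\|_\infty^{2N+2}\le\kappa^{2N+2}$. For $\theta>0$ and independent $g_1,\dots,g_N\sim N(0,I_k)$, define*
$$
G_t:=\theta\sum_{i=1}^Nw_i(t)\,Lg_ig_i^\top L^\top .
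$$
*Then*
$$
\operatorname{TV}\Big(\mathcal A(G_\tau)+\varepsilon,\ \mathcal A\big(G_{-\tau}+\tfrac{\theta}{2N^2}LL^\top\big)+\varepsilon\Big)\le\frac{Nd}2\,(2\theta\kappa)^{N+1}.
$$

*Proof.* Fix a measurable $\varphi:\mathbb R^n\to[0,1]$ and let $f(x):=\mathbb E\varphi(x+\varepsilon)$. All derivatives of $f$ are bounded. Put $x_t:=\mathcal A(G_t-t\theta LL^\top)$. Since $2\tau\theta=\theta/(2N^2)$ and total variation is invariant under a common shift, it suffices to bound $|\mathbb Ef(x_\tau)-\mathbb Ef(x_{-\tau})|$.

Let $\mathsf M:=\sum_{\ell=1}^n(L^\top A_\ell L)\,\partial_\ell$. This is a symmetric matrix whose entries are commuting differential operators. Below, all derivatives of $f$ are evaluated at $x_t$. The chain rule gives
$$
\frac{d}{dt}\mathbb Ef(x_t)=\theta\sum_iw_i'\,\mathbb E\big[g_i^\top\mathsf Mg_i\,f\big]-\theta\,\mathbb E\big[\operatorname{tr}(\mathsf M)f\big]. \tag{3}
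$$
For smooth $F$, the gradient of $F(x_t)$ with respect to $g_i$ is $2\theta w_i(\mathsf Mg_i)F$. Gaussian integration by parts therefore yields, for $j\ge1$,
$$
\mathbb E\big[g_i^\top\mathsf M^jg_i\,f\big]=\mathbb E\big[\operatorname{tr}(\mathsf M^j)f\big]+2\theta w_i\,\mathbb E\big[g_i^\top\mathsf M^{j+1}g_i\,f\big].
$$
Applying this identity $N$ times, we obtain
$$
\mathbb E\big[g_i^\top\mathsf Mg_i\,f\big]=\sum_{j=1}^N(2\theta w_i)^{j-1}\,\mathbb E\big[\operatorname{tr}(\mathsf M^j)f\big]+(2\theta w_i)^N\,\mathbb E\big[g_i^\top\mathsf M^{N+1}g_i\,f\big].
$$
Insert this into (3). By Lemma 3, the term $j=1$ cancels the last term of (3), and the terms $j=2,\dots,N$ vanish after summation over $i$. What remains is
$$
\frac{d}{dt}\mathbb Ef(x_t)=\theta\sum_iw_i'\,(2\theta w_i)^N\,\mathbb E\big[g_i^\top\mathsf M^{N+1}g_i\,f\big]. \tag{4}
$$

Let $H$ be a homogeneous polynomial of degree $m$ on $\mathbb R^n$. Differentiating the Gaussian density gives $H(\partial)f(x)=\mathbb E[\varphi(x+\varepsilon)\widetilde H(\varepsilon)]$, where $\widetilde H$ arises from $H$ by replacing each monomial with the corresponding product of Hermite polynomials. The polynomial $H-\widetilde H$ has degree less than $m$, so it is orthogonal to $\widetilde H$ under the Gaussian measure. Consequently,
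$$
|H(\partial)f(x)|\le\big(\mathbb E\widetilde H(\varepsilon)^2\big)^{1/2}\le\big(\mathbb EH(\varepsilon)^2\big)^{1/2}\qquad\text{for all }x .
$$
For fixed $g_i$, we apply this to $H(z)=g_i^\top M(z)^{N+1}g_i$ and find $|g_i^\top\mathsf M^{N+1}g_i\,f|\le|g_i|^2\kappa^{N+1}$. Hence (4) is at most $(d/2)(2\theta\kappa)^{N+1}\sum_i|w_i'|$ in absolute value. Integration over $t$ and Lemma 3 complete the proof. ∎

### A.2 Proof of Theorem 2

Let $\rho:=\|D\|_2$, which we may assume to be positive. Set
$$
N:=\lceil3\log d\rceil,\quad J:=\lceil\log_2d\rceil,\quad\kappa:=14\rho,\quad b:=\lceil4e\kappa N^2\rceil,\quad\theta:=2N^2/b .
$$
Then $2\theta\kappa\le1/e$ and $N+2JbN\le C(\log^2d+\rho\log^4d)$. It suffices to construct $S$ and $S'$ of rank at most $N+2JbN$. If this number is at least $d$, take $S'=D_+$ and $S=D_-$. From now on, assume that $2JbN\le d$.

Sort the eigenvalues of $D_+$ in decreasing order and write $D_+=D_0+D_1+\dots+D_J$. Here, $D_0$ collects the first $N$ eigenpairs. For $j\ge1$, the block $D_j$ collects those with index in $(k_j,2k_j]$, where $k_j:=2^{j-1}N$. Thus $D_j$ has rank at most $k_j$, and $\|D_j\|_\infty\le\rho/\sqrt{k_j}$.

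For a non-zero block with $j\ge1$, write $D_j=LL^\top$ with $L=W\Gamma^{1/2}$, where $W$ contains its eigenvectors and $\Gamma$ its non-zero eigenvalues. Since $2N+2\le4k_j$, Lemma 2 shows that $L$ satisfies the hypothesis of Lemma 4 with the constant
$$
\frac{\rho}{\sqrt{k_j}}\cdot14\sqrt{k_j}=\kappa .
$$
Each group in Lemma 4 accounts for the shift $\theta D_j/(2N^2)=D_j/b$. We therefore take $b$ independent groups for each block. We add their matrices $G_\tau$ to $S'$ and their matrices $G_{-\tau}$ to $S$. We also add $D_0$ to $S'$. We treat $D_-$ in the same way, with the roles of $S$ and $S'$ exchanged.

Both $S$ and $S'$ are positive semidefinite, have range inside that of $D$, and have rank at most $N+2JbN$. To compare the two laws, exchange the groups one at a time. The other groups act as a common independent shift, which cannot increase total variation. The distance is thus at most
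$$
2Jb\cdot\frac{Nd}2\,e^{-N-1}\le d^2e^{-N}\le\frac1d .
$$
∎

### A.3 Proof of Theorem 1

**Part (ii).** Let $\mathsf P$ be the orthogonal projection of $\mathbb S^d$ onto the span of the $A_i$, and let $(B_i)$ be an orthonormal basis of this span. For a uniformly distributed unit vector $u$,
$$
\mathbb E\|\mathsf P(uu^\top)\|_2^2=\sum_i\frac{2+(\operatorname{tr}B_i)^2}{d(d+2)}\le\frac{2n+d}{d(d+2)}\le\min\Big\{\frac12,\frac{3n}{d^2}\Big\}.
$$
Here we used $\sum_i(\operatorname{tr}B_i)^2=\|\mathsf P(I)\|_2^2\le d$ and $d\le n\le d^2/4$. By Markov's inequality, at least one third of all $u$ satisfy
$$
\|\mathsf P(uu^\top)\|_2^2\le\min\{3/4,\ 5n/d^2\}.
$$

Fix such a $u$ and let $\Pi:=I-uu^\top$. For a small constant $c_0$, set
$$
\rho:=\frac{c_0r}{\log^4d},\quad a:=\frac{\rho d}{\sqrt{5n}},\quad Z:=a\big(uu^\top-\mathsf P(uu^\top)\big),\quad D:=\Pi Z\Pi,\quad T:=Z-D .
$$
Then $\mathcal A(T+D)=0$, and $T$ has rank at most $2$. Moreover,
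$$
\|D\|_2=a\|\Pi\,\mathsf P(uu^\top)\Pi\|_2\le\rho,\qquad u^\top Tu=a\big(1-\|\mathsf P(uu^\top)\|_2^2\big)\ge a/4 .
$$

Take $S$ and $S'$ from Theorem 2, and define $\Theta_1:=T_++S'$ and $\Theta_0:=T_-+S$. Both lie in $\mathcal P_r$ if $c_0$ is small and $r\ge C\log^2d$. Since $\mathcal A(\Theta_0)=\mathcal A(T_++S+D)$, the laws of $y$ under these two priors are within $1/d$ in total variation.

Finally, $Du=0$ implies $Su=S'u=0$. The values $u^\top\Theta_1u$ and $u^\top\Theta_0u$ are therefore deterministic, and they differ by $u^\top Tu\ge a/4$. Multiplication by $\sigma/\sqrt n$ proves part (ii).

**Part (i).** We use Fano's inequality in the following form (Duchi and Wainwright, 2013). Let $V$ be a random parameter, and suppose that every fixed decision is correct with prior probability at most $p$. Then, for any law $Q$, every decision rule is correct with probability at most
$$
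\frac{\mathbb E\operatorname{KL}(P_V\,\|\,Q)+\log2}{\log(1/p)}, \tag{5}
$$
where $P_V$ is the law of the data given $V$. We also need two facts on random projections.

**Lemma 5 (Random projections).** *Let $P$ be a uniformly random orthogonal projection of rank $m\le k/4$ in $\mathbb R^k$. Let $P'$ be a fixed one of the same rank, and let $v$ be a uniformly random unit vector. For $0\le t\le k/16$ and $B\in\mathbb S^k$,*
$$
\mathbb Ee^{t\langle P,P'\rangle}\le e^{8tm^2/k},\qquad\operatorname{Var}\langle B,P\rangle\le m\operatorname{Var}(v^\top Bv)\le\frac{2m\|B\|_\infty^2}{k}.
$$

*Proof.* Let $G$ be a standard Gaussian $k\times m$ matrix with polar factor $U$, so that $UU^\top$ has the law of $P$. By rotational invariance, $\mathbb E[G\mid U]=\beta U$ with $\beta=\mathbb E\|G\|_1/m$. The smallest singular value of $G$ has mean at least $\sqrt k-\sqrt m$ (Davidson and Szarek, 2001), so $\beta\ge\sqrt k/2$. Jensen's inequality gives
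$$
\mathbb Ee^{t\|P'U\|_2^2}\le\mathbb Ee^{4t\|P'G\|_2^2/k}=(1-8t/k)^{-m^2/2}\le e^{8tm^2/k}.
$$
For a uniformly random orthonormal basis $v_1,\dots,v_k$, the variables $v_i^\top Bv_i$ are exchangeable and have a constant sum. Their covariances are therefore non-positive. Finally, $\operatorname{Var}(v^\top Bv)\le2\|B\|_2^2/(k(k+2))$. ∎

Let $m:=\min\{r,\lfloor d/32\rfloor\}\ge r/64$. Take $\Theta=\theta P$, where $P$ is a uniformly random projection of rank $m$ in $\mathbb R^d$ and $\theta^2=d/512$. Let $Q=N(\mathbb E\mathcal A(\Theta),I_n)$. By Lemma 5 and the normalization,
$$
\mathbb E\operatorname{KL}(P_\Theta\,\|\,Q)=\frac{\theta^2}2\sum_i\operatorname{Var}\langle A_i,P\rangle\le\frac{\theta^2m}2\,\mathbb E|\mathcal A(vv^\top)|^2\le\frac{md}{256}.
$$

Suppose that $\theta P$ and $\theta P'$ are both within $\theta m^{1/q}/3$ of the same matrix in Schatten-$q$ norm. Since $P-P'$ has rank at most $2m$, Hölder's inequality gives $\|P-P'\|_2^2\le8m/9$, and hence $\langle P,P'\rangle\ge m/2$. By Lemma 5 with $t=d/16$, every ball of this radius has prior probability at most
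$$
e^{-md/32+m^2/2}\le e^{-md/64}.
$$
The bound (5) is then less than $3/4$. Thus the minimax error is at least $cr^{1/q}\sqrt d$, for every $n$.

If $r\ge C\log^2d$, the second term follows from part (ii), because $\|M\|_q\ge|u^\top Mu|$. Otherwise, $n\ge d$ implies $rd/(\sqrt n\log^4d)\le C\sqrt d$, and the second term is absorbed by the first. Multiplication by $\sigma/\sqrt n$ completes the proof. ∎

## Appendix B. Remaining Proofs for Sections 2 and 3

### B.1 Proof of Lemma 1

Let $\Delta:=\widehat\Theta_\lambda-\Theta^*$. The optimality conditions give $\|\mathcal X^*(Y-\mathcal X(\widehat\Theta_\lambda))\|_\infty/n\le\lambda/2$. Hence $\|\widehat\Sigma\Delta\|_\infty\le3\lambda/4$ on $\mathcal T_\lambda$.

Let $\Delta''$ be the compression of $\Delta$ to the kernel of $\Theta^*$, and let $\Delta':=\Delta-\Delta''$. Then $\Delta'$ has rank at most $2r$, and $\|\widehat\Theta_\lambda\|_1\ge\|\Theta^*\|_1+\|\Delta''\|_1-\|\Delta'\|_1$. Comparing the objective at $\widehat\Theta_\lambda$ and at $\Theta^*$ yields
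$$
0\le\frac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta'\|_1-\|\Delta''\|_1\big).
$$
Therefore $\|\Delta\|_1\le4\|\Delta'\|_1\le6\sqrt r\,\|\Delta\|_2$.

Define $\nu(M):=\|M\|_2+\|M\|_1/\sqrt r$. Split $M$ into blocks of $r$ eigenpairs, in decreasing order of absolute eigenvalue. The Frobenius norms of the blocks sum to at most $\nu(M)$. Polarization thus gives, for all $M,M'\in\mathbb S^d$,
$$
|\langle(\widehat\Sigma-I)M,M'\rangle|\le\delta\,\nu(M)\,\nu(M').
$$
It follows that
$$
\langle\Delta,M\rangle\le\tfrac34\lambda\|M\|_1+\delta\,\nu(\Delta)\,\nu(M)\qquad\text{for all }M\in\mathbb S^d. \tag{6}
$$

Take $M=\Delta$ and use $\nu(\Delta)\le7\|\Delta\|_2$ and $\delta\le1/200$. This gives $\|\Delta\|_2\le6\sqrt r\lambda$, and hence $\nu(\Delta)\le42\sqrt r\lambda$ and $\|\Delta\|_1\le36r\lambda$.

Next, let $M$ arise from $\Delta$ by soft-thresholding the eigenvalues at level $\lambda$. Then $\langle\Delta,M\rangle=\|M\|_2^2+\lambda\|M\|_1$. Since $42\delta\le1/4$, inequality (6) implies $\|M\|_q\le\|M\|_2\le42\delta\sqrt r\lambda$. The remainder $\Delta-M$ has operator norm at most $\lambda$ and nuclear norm at most $36r\lambda$. So $\|\Delta-M\|_q\le(36r)^{1/q}\lambda\le6r^{1/q}\lambda$. ∎

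### B.2 Proofs of Corollaries 1 and 2

For a normalized design and Gaussian noise, Lemma 2 shows that
$$
\mathbb P(\mathcal T_\lambda)\ge3/4\qquad\text{for }\lambda=40\sigma\sqrt{d/n}. \tag{7}
$$
Assumption $S_\infty(K)$ therefore implies $R_\infty\le40K\sigma\sqrt{d/n}$, and Theorem 1 gives Corollary 1(i).

The value of $K$ in Corollary 1(ii) follows from Lemma 1 and (2). The rest is the argument of Chichignoud et al. (2016). On $\mathcal T_{\lambda^*}$, the triangle inequality shows that $\lambda^*$ passes all tests. So $\hat\lambda\le\lambda^*$, and the error is at most $K(\hat\lambda+\lambda^*)+K\lambda^*\le3K\lambda^*$.

The first claim of Corollary 2 is a rearrangement of Theorem 1(i). For the second, combine Lemma 1 with (7). Use either a Gaussian design with $n=\lceil Cr^{2-2/q}d\rceil$, or $\sqrt n$ times an orthonormal basis of $\mathbb S^d$, for which $n=d(d+1)/2$ and $\delta=0$. ∎

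### B.3 Proof of Theorem 3

The upper bound follows from Lemma 1, (2), and (7). The first term of the lower bound follows from Theorem 1(i).

For the second term, we use the units of Appendix A. By monotonicity, we may assume that $q=\infty$ and $r\le\sqrt d$. We may also assume that $r\sqrt{d/n}\ge C_1$ for a large constant $C_1$, since otherwise the first term dominates. In particular, $m:=r-1\ge r/2$. Let
$$
\theta^2:=\eta d,\qquad v:=\theta^2m/n\le1/2,\qquad Q:=N\big(0,(1+v)I_n\big),
$$
where $\eta$ is a small constant.

A maximal packing gives a set $\mathcal U$ of at least $e^{d/10}$ unit vectors with $|u^\top u'|\le1/2$ for distinct elements. For each $u\in\mathcal U$, we construct a prior with leading eigenvector $u$ under which the law of $y$ is close to $Q$. We align the remaining components with the design, in the spirit of the example of Stöger and Zhu (2024).

**The prior.** Fix $u\in\mathcal U$, and write $\mathcal A(uu^\top)=\gamma h$ with $\gamma>0$ and $|h|=1$. The restriction of $\mathcal A$ to $\mathbb S_u:=\{M\in\mathbb S^d:Mu=0\}$ is independent of $(\gamma,h)$. Given $(\gamma,h)$, this restriction splits into two independent parts:

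- the coordinate along $h$, which is $M\mapsto\langle W,M\rangle/\sqrt n$ for a standard Gaussian element $W$ of $\mathbb S_u$;
- the map $\mathcal A'$ formed by the $n-1$ coordinates in $h^\perp$, which are independent measurements of the same kind.

With probability at least $1-Ce^{-cd}$, we have
$$
\gamma\le2,\qquad\|W\|_\infty\le C\sqrt d,\qquad\|W\|_2^2\ge d^2/4,\qquad|\operatorname{tr}W|\le d .
$$
On this event,
$$
\operatorname{tr}W_-=\tfrac12\big(\|W\|_1-\operatorname{tr}W\big)\ge\tfrac12\big(\|W\|_2^2/\|W\|_\infty-d\big)\ge cd^{3/2}.
$$
The range of $W_-$ therefore has dimension $k\ge cd$. Let $P$ be a uniformly random projection of rank $m$ inside this range, and set
$$
S:=\theta P,\qquad a:=\frac{\theta m\operatorname{tr}W_-}{\gamma k\sqrt n},\qquad\Theta:=auu^\top+S\in\mathcal P_r .
$$
Then $a\ge a_0:=c_1\theta r\sqrt{d/n}$, where $c_1$ does not depend on $\eta$. Choosing $C_1\ge8/c_1$ ensures that $a_0\ge8\theta$. Let $P_u$ be the law of $y$ under this prior, given the design.

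**The coordinate along $h$.** The choice of $a$ makes this coordinate centered:
$$
h^\top y=\mu_S+h^\top\varepsilon,\qquad\mu_S:=\langle W,S-\mathbb ES\rangle/\sqrt n .
$$
Lemma 5 gives $\mathbb E\mu_S^2\le C\theta^2m/n\le C$. Let $y'$ collect the other coordinates, and let $P_u'$ and $Q'$ be its laws under $P_u$ and $Q$. Given $S$, the variables $h^\top y$ and $y'$ are independent. The chain rule and the convexity of KL yield
$$
\operatorname{KL}(P_u\,\|\,Q)\le\operatorname{KL}(P_u'\,\|\,Q')+\tfrac12\big(v+\mathbb E\mu_S^2\big)\le\log\mathbb E_{Q'}\Big(\frac{dP_u'}{dQ'}\Big)^2+C. \tag{8}
$$

**The other coordinates.** We have $y'=\mathcal A'(S)+\varepsilon'$, where $\mathcal A'$ is independent of $S$ and $\|S\|_2^2/n=v$. We average the second moment in (8) over $\mathcal A'$. The use of a reference law with matching variance follows Reeves et al. (2019).

For one measurement and fixed $S$, the likelihood ratio is the Mehler kernel with squared correlation $v/(1+v)$. Its Hermite expansion shows that the product of the likelihood ratios for $S$ and $S'$ has mean
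$$
\sum_{j\ge0}\Big(\frac v{1+v}\Big)^j\Big(\frac{\langle S,S'\rangle}{nv}\Big)^j=\Big(1-\frac{\langle S,S'\rangle}{n(1+v)}\Big)^{-1}.
$$
Let $S'$ be an independent copy of $S$, and note that $0\le\langle S,S'\rangle/n\le v\le1/2$. For small $\eta$, Lemma 5 applies with $t=2\theta^2$, and
$$
\mathbb E_{\mathcal A'}\mathbb E_{Q'}\Big(\frac{dP_u'}{dQ'}\Big)^2=\mathbb E\Big(1-\frac{\langle S,S'\rangle}{n(1+v)}\Big)^{-(n-1)}\le\mathbb Ee^{2\langle S,S'\rangle}\le e^{16\theta^2m^2/k}\le e^{C\eta d}.
$$
The last step uses $m^2\le d$.

Call $u$ *good* if the event in the construction of the prior holds and $\operatorname{KL}(P_u\,\|\,Q)\le d/50$. By Markov's inequality and (8), each $u$ is good with probability at least $1-Ce^{-cd}$, provided that $\eta$ is small enough. A second application of Markov's inequality shows that at least half of $\mathcal U$ is good with probability at least $1-Ce^{-cd}$.

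**Decoding.** Fix such a design, and draw $u$ uniformly from the good vectors. By (5), no rule identifies $u$ with probability $3/4$ or more.

On the other hand, $u^\top\Theta u=a$, while every other $u'\in\mathcal U$ satisfies
$$
u'^\top\Theta u'\le a/4+\theta\le3a/8 .
$$
If $\|\widehat\Theta-\Theta\|_\infty\le a_0/4$, then $u$ is the unique maximizer of $u'^\top\widehat\Theta u'$ over $\mathcal U$. Hence the minimax error is at least $a_0/4\ge crd/\sqrt n$. Multiplication by $\sigma/\sqrt n$ completes the proof. ∎
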